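# Distributed Model-Based Diffusion: Sharp Horizons for Symmetry Breaking under Delay

Claude

*Autonomous unpublished manuscript*

*A formation that meets an obstacle has many equally good routes, and its members must all choose the same one. We ask how many denoising steps Distributed Model-Based Diffusion needs to make this choice when messages are about $\tau$ steps late. For a rotationally symmetric formation cost and most assignments of constant link delays, the shortest safe horizon has order exactly $\tau^{1+4/r}/\log\tau$, where $r$ is the number of independent cycles of the communication digraph. Two agents need $\tau^5/\log\tau$ steps, while three fully connected agents need only $\tau^2/\log\tau$. At these horizons, sampling noise can lock the team into a rotating disagreement that survives the rest of the schedule. For two agents with equal delays, we find the limiting failure probability.*

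## 1 Introduction

Distributed Model-Based Diffusion (DMBD) [1,2] lets each agent denoise its own plan against the latest plans received from its peers. Golembeski, Gibson, Gross, Kousik, and Mazumdar [1] bound its error under latency when the shared cost has a unique minimizer. Avoidance problems often have many minimizers. The agents must then break a symmetry, and their messages may arrive too late for them to break it in the same way.

We determine how slowly the noise must be annealed to prevent this. Call $\tau$ steps a *round*. The delayed network mixes in about $L^2$ rounds, where $L$ depends on the arithmetic of its delays. An $N$-step schedule leaves only about $\sqrt{(N/\tau)\log N}$ rounds between the onset of instability and commitment. Equating these times suggests $N\log N\asymp\tau L^4$. We prove this law for the final output of the nonlinear, finite-sample algorithm. Our contributions are:

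- The threshold $N\log N\asymp\tau L^4$, for every assignment of constant delays in $[\tau,2\tau]$ (Theorem 3.7).
- Matching bounds of order $\tau^{1+4/r}/\log\tau$ on the safe horizon for most delays (Corollary 3.7.1). Slowing links can help: on a ring of four agents, lengthening equal delays by random amounts lowers the exponent from $5$ to $9/5$.
- The exact limiting failure probability for two agents, as the probability that a Gaussian loop has odd winding number (Corollary 3.7.2).

## 2 Background and Related Work

**2.1 Single-Agent Model-Based Diffusion.** Model-Based Diffusion [3] draws Gaussian samples around its iterate and weights them by $e^{-J/\lambda}$. With the original step size, the next iterate is their weighted mean. The sampling variance decreases along a schedule.

**2.2 Related Methods.** Single-agent convergence guarantees appear in [4,5]. For synchronous DMBD, [2] bounds the gap between local and joint scores. The game solver of [6] converges from within a region around a given equilibrium. These results and those of [1] do not address which of several minimizers delayed agents select.

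Our mechanism is that of Kibble and Zurek, in which a quench leaves a winding number on a ring [7]. The logarithm in the commitment time is known from noisy dynamic bifurcations [8,9]. Ambrogioni [10] studies Kibble–Zurek domains in generative diffusion models.

Long delays are known to act like spatial dimensions [11] and to support coexisting rotating states [12]. The reduction of a network's delays to $r$ cycle delays is from [13]. The typical mixing time $\tau^{2/r}$ parallels Hildebrand's theorem on random walks on cyclic groups [14]. To our knowledge, the horizon law, and the proof that the selected state survives the schedule, are new.

**2.3 Distributed Model-Based Diffusion.** We count steps forward, $t=1,\dots,N$, and use the geometric schedule $\sigma_t=\sigma_{\max}(\sigma_{\min}/\sigma_{\max})^{t/N}$. Agent $m$ draws $n$ independent samples from $\mathcal N(x_m(t-1),\sigma_t^2I)$. It weights them using the terms of $J$ that contain its own block, with peer $j$ held at $x_j(t-\ell_{mj})$. The weighted mean is $x_m(t)$, and we set $x_m(t)=0$ if all weights vanish. This is Algorithm 1 of [1], with the original step size and constant lags $\ell_{mj}$.

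## 3 Convergence Analysis

We first define the system (Sec. 3.1) and study delayed averaging (Sec. 3.2). We then follow the iterates through the instability (Sec. 3.3) and to the end of the schedule (Sec. 3.4). The main theorem is in Sec. 3.5.

**3.1 Assumptions, Definitions, and Setup for Proof.** Limits are taken as $\tau\to\infty$. The cost, $\lambda$, $\sigma_{\min}$, and $\sigma_{\max}$ are fixed. Positive constants $c,C$ do not depend on $\tau$, $N$, or the lags. We write $X\asymp Y$ when $X/Y$ lies between two such constants, and we ignore the rounding of times to integers.

*3.1.1 Distributed Multi-Agent System Setup.* Each of $M\ge2$ agents chooses a transverse offset $x_m\in\mathbb C$ at which to pass a round obstacle.

**Assumption 1** (Formation cost)**.** *Let $V=0$ on the annulus $\mathcal A=\{R_-\le|y|\le R_+\}$, where $0<R_-<R_+$, and $V=\infty$ elsewhere. Let $P$ be symmetric, stochastic, and irreducible, with zero diagonal and $P_{12}>0$. For some $w>0$,*
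$$J(x)=\sum_mV(x_m)+\frac w2\sum_{m<j}P_{mj}|x_m-x_j|^2 .$$

Thus $J=0$ exactly when all agents choose the same feasible offset.

**Assumption 2** (Latency)**.** *Each link, meaning an ordered pair $(m,j)$ with $P_{mj}>0$, has an integer lag $\ell_{mj}\in[\tau,2\tau]$.*

**Definition 1** (Cycle lags and resonance length)**.** *Choose one link $(m,j)$ for each $m\ne1$, including $(2,1)$, so that the chosen links form a tree directed toward agent 1. Let $o_m$ be the total lag of the tree path from $m$ to 1. For a link $e=(m,j)$, put $d_e=\ell_{mj}+o_j-o_m$, which vanishes on the tree. The other $r=\#\{\text{links}\}-M+1$ values are denoted $d_1,\dots,d_r$, with $d_1=\ell_{12}+\ell_{21}$. Put $d_0=1$. With $\|\cdot\|$ the distance to $2\pi\mathbb Z$, define*
$$\rho(\omega)=\max_{0\le i\le r}\|\omega d_i\|,\qquad \Omega=\tfrac{2\pi}{d_1}\mathbb Z \bmod 2\pi,\qquad \frac1L=\min_{\omega\in\Omega\setminus\{0\}}\rho(\omega).$$
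*Let $\omega_*$ attain the minimum, and define the waves $\chi^\omega_m(t)=e^{i\omega(t-o_m)}$.*

The $d_1$ points $(\omega d_i)_{i\ne1}$, $\omega\in\Omega$, are $1/L$-separated in an $r$-torus. Comparing volumes gives $L\ge c\tau^{1/r}$ and shows that at most $(2u+1)^r$ frequencies have $\rho\le u/L$. Also $L\le d_1/2\pi$. For $k\ge\epsilon L^2$ it follows that
$$\sum_{\omega\in\Omega\setminus\{0\}}e^{-ck\rho(\omega)^2}\le C_\epsilon e^{-ck/(2L^2)}.\tag{1}$$

*3.1.2 Diffusion Properties.* Put $\beta_t=\sigma_t^{-2}+w/\lambda$ and $a_t=\sigma_t^{-2}/\beta_t$. Completing the square shows that agent $m$ estimates the mean of the density proportional to $1_{\mathcal A}(y)e^{-\beta_t|y-z|^2/2}$, where
$$z=(A_tx)_m(t):=a_tx_m(t-1)+(1-a_t)\sum_jP_{mj}x_j(t-\ell_{mj}).$$

**Lemma 3.1** (Radial denoiser)**.** *At precision $\beta$, this mean is $\gamma(\beta,|z|^2)z$, where $\gamma$ is smooth and positive and $\partial_s\gamma(\beta,s)<0$ for $s\ge0$. The map $R\mapsto\gamma(\beta,R^2)R$ is increasing. The gain $g(\beta)=\gamma(\beta,0)$ has positive derivative and range $(0,\infty)$.*

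*Proof.* Put $v_\pm=\beta R_\pm^2/2$ and $\mu_k=\int_{v_-}^{v_+}v^ke^{-v}dv/k!$. Angular integration gives $\gamma(\beta,s)=(\log F)'(\beta s/2)$, where $F(u)=\sum_k\mu_ku^k/k!$.

For a log-concave density $q$ on $[0,\infty)$, the sequence $\int v^kq(v)\,dv/k!$ is log-concave [15]. Hence $\mu_{k+1}/\mu_k$ is nonincreasing, and here it tends to zero. For $u>0$, $u(\log F)''(u)$ is the covariance of this ratio with $k$ under weights proportional to $\mu_ku^k/k!$, so it is negative.

At $u=0$ we have $2(\log F)''=\operatorname{Var}v-(\mathbb Ev)^2$, for the density proportional to $e^{-v}$ on $[v_-,v_+]$. This is negative, because the same moment inequality gives $\operatorname{Var}v\le(\mathbb Ev-v_-)^2$.

The derivative of $\gamma(\beta,R^2)R$ is $\beta$ times a variance. Finally, $g=v_-+1-(v_+-v_-)/(e^{v_+-v_-}-1)$. □

Write $\gamma_t(s)=\gamma(\beta_t,s)$, $g_t=\gamma_t(0)$, and $f_t(R)=\gamma_t(R^2)R$. When $g_t>1$, the map $f_t$ has a unique positive fixed point $R_t<R_+$.

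**Assumption 3** (Schedule and samples)**.** *We have $g_0<1<g_N$ and $\bar R:=R_N>R_-$. The sample size is $n=\lceil N^\kappa\rceil$ for a fixed $\kappa\ge10$. The initial values $x_m(t)$, $t\le0$, are bounded by a constant.*

The first sentence holds when $g(w/\lambda)<1$, $\sigma_{\max}$ is large, and $\sigma_{\min}$ is small. A Gaussian start is covered by conditioning on its size.

Let $t_c$ be the time at which $g_t=1$, and let $\nu>0$ be the derivative of $\log g_t$ in $t/N$ there. By Lemma 3.1, $R_t^2$ is Lipschitz in $t/N$ for $t>t_c$, and for bounded $s$,
$$R_t^2\asymp(t-t_c)/N,\qquad \log\gamma_t(s)\asymp R_t^2-s.\tag{2}$$

The sampled update is
$$x_m(t)=\gamma_t(|z|^2)z+\xi_m(t).\tag{3}$$
Its weights $W_i$ lie in $[0,1]$, vanish off $\mathcal A$, and have conditional mean at least $c$. The linearized error is
$$\xi^\circ=\frac1{n\,\mathbb EW_1}\sum_iW_i\big(y_i-\gamma_t(|z|^2)z\big).$$
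Given the past, it is centered, subgaussian with variance proxy $C/n$, and independent across agents. Its covariance is $\Sigma/n$, where $\Sigma$ is continuous in $\sigma$ and the iterates. At zero iterates, $\Sigma$ is a positive multiple of the identity.

**Definition 2** (Scales)**.** *Let $\bar\ell=a+(1-a)M^{-1}\sum_{m,j}P_{mj}\ell_{mj}$ be the mean lag. With $a=a_{t_c}$, put*
$$K=\frac N\tau,\qquad \Lambda=\log\frac{n\tau}K,\qquad \Theta=\frac{K\Lambda}{L^4},\qquad T=\sqrt{N\bar\ell(\Lambda-\sqrt\Lambda)/\nu},$$
*and $k_*=T/\tau$, $\delta=T/N$, $t_1=t_c+T$.*

We assume throughout that $\Theta\ge c$. Then $N\le K^C$ and $\Lambda\asymp\log N\asymp\log K$. Moreover
$$e^\Lambda\ge N^9,\qquad k_*\asymp\sqrt{K\Lambda}=\sqrt\Theta L^2,\qquad k_*\delta\asymp\Lambda,\qquad \delta/k_*=1/K.$$
Put $\bar\xi=\Lambda n^{-1/2}$. By Hoeffding's inequality, with probability tending to one, every update satisfies
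$$|\xi^\circ|\le\bar\xi,\qquad|\xi-\xi^\circ|\le C\bar\xi^2,\qquad|\xi|\le N^{-4}.\tag{4}$$

**3.2 Bounding Delayed Averages.** An *arc* $e=(m,j)$ is either a link, of weight $p_e=(1-a)P_{mj}$, or a loop $(m,m)$, of weight $a$ and with $\ell_e=d_e=1$. The *parents* of the site $(m,t)$ are the sites $(j,t-\ell_e)$. Write $\nabla_eu=u_j(t-\ell_e)-u_m(t)$ and $|\nabla u|=\max_e|\nabla_eu|$. The *window* $I_t$ consists of the sites with times in $(t-2\tau,t]$, and $\operatorname{osc}_tu$ is the diameter of $u(I_t)$.

In this subsection, $A$ is the averaging operator with $a$ frozen at any value taken by $a_t$. Its Green's matrix $G(t)$ solves $G=AG+I\,1_{t=0}$ and vanishes for $t<0$.

**Lemma 3.2** (Smoothing)**.** *Suppose $u=Au+F$ in the $k$ rounds ending at $t$. Let $F_j$ bound $|F|$ in the $j$th most recent round. Then*
$$\operatorname{osc}_tu\le\operatorname{osc}_{t-k\tau}u+C\sum_jF_j,\qquad|\nabla u(t)|\le\frac C{\sqrt k}\operatorname{osc}_{t-k\tau}u+C\sum_j\frac{F_j}{\sqrt j}.$$

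*Proof.* Run a random walk from $(m,t)$ that moves to a parent with probability $p_e$. Its expected number of visits to any round is at most $1/(1-a)$. This proves the first bound.

For the second, we quantify the classical exchangeability proof of the Choquet–Deny theorem. First take $F=0$, and normalize so that $|u|\le1$ on $I_{t-k\tau}$. Let $X$ be the first site of the walk in that window.

Cut the walk into independent excursions from agent $m$, and let $\iota_i$ indicate that excursion $i$ starts with $e$. Then $p_e\nabla_eu=\mathbb E[(\iota_1-p_e)u(X)]$. For small $c$, the first $ck$ excursions have fewer than $k/2$ steps in total, except with probability $C/k$. Permuting them preserves this event, and on it preserves $X$. Up to an error $C/k$, we may therefore replace $\iota_1$ by the average of the first $ck$ indicators. This gives $|\nabla_eu|\le C/\sqrt k$.

The response to the forcing in round $j$ is at most $CF_j$, and it solves the unforced equation in the last $j-1$ rounds. Summing over $j$ completes the proof. □

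The walk representation, and the lemma with suitable signs for $F$, give
$$0\le G_{mj}\le1,\qquad\sum_{t<k\tau}|G(t)|\le Ck,\qquad\sum_{t<k\tau}|\nabla G(t)|\le C\sqrt k.\tag{5}$$

**Lemma 3.3** (Slow modes)**.** *For a small constant $\rho_1$, let $\Omega_0=\{\omega\in\Omega:\rho(\omega)\le\rho_1\}$. For $t\ge0$,*
$$G_{mj}(t)=\frac1{M\bar\ell}\sum_{\omega\in\Omega_0}\big(1+O(\rho(\omega))\big)e^{i\omega(t+o_j-o_m)}e^{y_\omega t/\tau}+O(e^{-ct/\tau}).\tag{6}$$
*The factors $1+O(\rho)$ do not depend on $t$. The exponents satisfy $|y_\omega|\le C\rho(\omega)$ and $-\operatorname{Re}y_\omega\asymp\rho(\omega)^2$.*

*Proof.* Let $Q(\zeta)$ have entries $p_ee^{-\zeta\ell_e}$. Then $G(t)=\frac1{2\pi i}\int e^{\zeta t}(I-Q(\zeta))^{-1}d\zeta$, over one period of a vertical line in the right half-plane.

Write $\zeta=i\omega+y/\tau$, and let $\vartheta_e\in[-\pi,\pi]$ represent $\omega d_e$. Conjugation by $\operatorname{diag}(e^{-i\omega o_m})$ turns $Q$ into the matrix $\tilde Q$ with entries $p_eb_e$, where $b_e=e^{-i\vartheta_e-y\ell_e/\tau}$. The parameters $a$, $\ell_e/\tau$, and $\vartheta_e$ range over a compact set. If $\tilde Qv=v\ne0$, double stochasticity gives
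$$\sum_{e=(m,j)}p_e|b_ev_j-v_m|^2=\sum_{e=(m,j)}p_e(|b_e|^2-1)|v_j|^2.\tag{7}$$
At $y=0$ this forces $v$ to be constant along the tree, and then $\vartheta=0$. By compactness, for each $\rho_0>0$ there is $c_0>0$ such that the resolvent is uniformly bounded where $\rho(\operatorname{Im}\zeta)\ge\rho_0$ and $|\operatorname{Re}\zeta|\le2c_0/\tau$.

At $(\vartheta,y)=0$, the eigenvalue 1 of $\tilde Q$ is simple. Its projection is $\mathbf{11}^\top/M$, and its $y$-derivative is $-\bar\ell/\tau\asymp-1$. Hence, for $\omega\in\Omega_0$ and $y$ in a fixed small disc,
$$(I-\tilde Q)^{-1}=\frac\tau{M\bar\ell}\,\frac{\mathbf{11}^\top+O(\rho)}{y-y_\omega}+\text{a uniformly bounded analytic term}.$$
Here $y_\omega=O(\rho)$, and the null vector is $v=\mathbf1+O(\rho)$.

At the pole, the right side of (7) is comparable to $-\operatorname{Re}y_\omega$. Call the left side $\epsilon^2$. Then $\epsilon\le C\rho$, and $b_ev_j/v_m=1+O(\epsilon)$ for every arc. On both links between agents 1 and 2 we have $\vartheta_e=0$, so multiplying their two relations gives $y_\omega=O(\epsilon)$. The tree links then give $v_j/v_m=1+O(\epsilon)$, and the other arcs give $\rho=O(\epsilon)$. Thus $-\operatorname{Re}y_\omega\asymp\rho^2$.

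If $\rho(\omega')<\rho_0$, then $\omega'$ is within $\rho_0/d_1$ of some $\omega\in\Omega$, and $\rho(\omega)\le C\rho_0$. For small $\rho_0$ and $c_0$, the two resolvent estimates therefore cover the strip $|\operatorname{Re}\zeta|\le2c_0/\tau$. Move the contour to $\operatorname{Re}\zeta=-c_0/\tau$, with leftward detours of radius $c_0/(2\tau)$ around nearby poles. The remaining integral is $O(e^{-c_0t/\tau})$. The at most $d_1$ terms of (6) whose poles were not crossed have the same total bound. □

For $t\ge\epsilon\tau L^2$, (1) and (6) give
$$|G(t)|\le C_\epsilon/\tau,\qquad|\nabla G(t)|\le C_\epsilon\tau^{-1}(t/\tau)^{-1/2}.\tag{8}$$
Initial data act as a forcing on one window, and the $\omega=0$ term of (6) is constant. Hence there is a constant $C_{\rm mix}$ such that every unforced solution at least halves its oscillation in $C_{\rm mix}L^2$ rounds.

**3.3 Crossing the Critical Noise Level.** At time $t_1$, just before saturation, the iterates are a random superposition of slow modes.

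**Lemma 3.4** (Seeding)**.** *There are a deterministic $R_*\asymp K^{-1/4}e^{-\sqrt\Lambda/2}$ and random variables $Y_\omega$ with $\mathbb E|Y_\omega|^2\le Ce^{-ck_*\rho(\omega)^2}$ such that, uniformly over any fixed number of rounds ending at $t_1$,*
$$x=R_*\Big(\sum_{\omega\in\Omega_0}Y_\omega\chi^\omega+o_P(1)\Big),\qquad|\nabla x|=O_P(R_*/L).$$
*The variable $Y_0$ converges in law to a standard complex Gaussian. If $\Theta$ is bounded, then for any fixed number of distinct frequencies with $L\rho(\omega)$ bounded, the variables $Y_\omega e^{-k_*\operatorname{Re}y_\omega}$ converge jointly to independent standard complex Gaussians.*

*Proof.* We use (4) for all pathwise bounds.

*Step 1: removing the growth.* Freeze $A$ at $t_c$. By the definition of $\bar\ell$, the equations
$$\sum_{e=(m,j)}p_e(1-\ell_e/\bar\ell+\psi_j-\psi_m)=0\qquad(m=1,\dots,M)$$
have a bounded solution $\psi$. Put
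$$h_m(t)=\exp\Big(\frac{\nu(t-t_c)^2}{2N\bar\ell}+\frac{\nu(t-t_c)}N\psi_m\Big),\qquad v=x/h.$$
For $|t-t_c|\le T$,
$$\frac{g_th_j(t-\ell_e)}{h_m(t)}=1+\frac{\nu(t-t_c)}N(1-\ell_e/\bar\ell+\psi_j-\psi_m)+O(\delta^2).$$
Since $a_t=a_{t_c}+O(\delta)$, equation (3) becomes
$$v=Av+\mathcal Bv+\big(\xi+O(|z|^3)\big)/h.\tag{9}$$
Here $\mathcal Bv$ is a deterministic combination of parent values, whose coefficients are $O(\delta)$ and sum to $O(\delta^2)$. Thus $|\mathcal Bv|\le C\delta|\nabla v|+C\delta^2|v|$.

*Step 2: the perturbed kernel.* On this time interval, the Green's kernel of $A+\mathcal B$ is $\hat G=\sum_{i\ge0}G(\mathcal BG)^i$. Put $\eta=\delta\sqrt{k_*}\asymp\Lambda^{3/4}K^{-1/4}$. By (5), $\mathcal BG$ is dominated by a convolution kernel of total mass $C\eta$. By (8), that kernel is at most $C_\epsilon\eta/(\tau k_*)$ at lags of at least $\epsilon T$. We claim that
$$\sum_s|\hat G(t,s)|\le Ck_*,\qquad|\hat G(t,s)-G(t-s)|\le C\eta/\tau\quad(t-s\ge T/4).\tag{10}$$

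The first bound is a geometric series. For the second, fix $i_0$ with $(C\eta)^{i_0}\le\eta/\tau$, which is possible because $\tau\le K^C$. Terms with $i>i_0$ are controlled by $|G|\le C$. In a term with $1\le i\le i_0$, some factor spans at least $T/(4i_0+4)$ steps. Bound that factor pointwise and sum over the others. The result is $O(\eta^i/\tau)$.

*Step 3: discarding small terms.* Put $\varsigma^2=\sqrt K/(n\tau)=K^{-1/2}e^{-\Lambda}$, so that $k_*\bar\xi=o(\sqrt N\varsigma)$. The main part of $v$ is
$$v^\circ(t)=\sum_{|s-t_c|\le T/2}\hat G(t,s)\,\xi^\circ(s)/h(s).$$
It is $o(\sqrt N\varsigma)$ everywhere. Since $\sum_sh^{-2}\asymp\tau\sqrt K$, it is subgaussian at scale $C\varsigma$ for $t\ge t_c+3T/4$. With probability tending to one, at all these times, $|v^\circ|\le\Lambda\varsigma/2$, and replacing $\hat G$ by $G$ changes it by at most $\eta\Lambda\varsigma=o(\varsigma)$.

Every other forcing in (9) is $o(\varsigma/k_*)$:

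- For $|t-t_c|>T/2$ we have $h\ge N$, which handles $\xi^\circ/h$. The remainder $\xi-\xi^\circ$ is handled by (4).
- The gain is at most 1 before $t_c$ and at most $1-c$ before $t_c/2$. Hence $|x|\le Ce^{-cK}+CK\bar\xi$ from $I_{t_c-T}$ until $t_c$. This handles the cubic term before $t_c$. It also handles the initial data, since $h\ge N^4$ on $I_{t_c-T}$.
- For $t_c<t\le t_c+4T/5$, the bound $|v|\le\sqrt N\varsigma$ at the parents makes the cubic term at most $CN^{3/2}e^{-9\Lambda/25}K^{-1/2}\varsigma$.
- At later times, the bound $|v|\le\Lambda\varsigma$ at the parents makes it at most $C\Lambda^3e^{-\sqrt\Lambda}K^{-1/2}\varsigma$.

By (10) and induction on time, these two bounds on $v$ hold and $v=v^\circ+o(\varsigma)$.

*Step 4: the coefficients.* Define
$$S_{\omega,j}=\frac1{M\bar\ell}\sum_{|s-t_c|\le T/2}e^{y_\omega(t_c+T/2-s)/\tau}\,\overline{\chi^\omega_j(s)}\,\frac{\xi_j^\circ(s)}{h_j(s)},$$
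so that $\mathbb E|S_{\omega,j}|^2\le C\varsigma^2$. Inserting (6) and using (1) shows that $\sup|v|=O_P(\varsigma)$ after $t_c+3T/4$. It also gives the stated expansion, with
$$Y_\omega=R_*^{-1}h_1(t_1)e^{y_\omega k_*/2}\sum_jS_{\omega,j}.$$
We choose $R_*\asymp h_1(t_1)\varsigma$ to give $Y_0$ limiting variance one.

These sums are martingales. Over their range, $\Sigma$ converges uniformly in probability to a positive multiple of the identity, so the pseudo-covariances vanish in the limit. The weights $1/h$ have a Gaussian profile of width comparable to $\tau\sqrt K$.

If $\Theta$ and $L\rho$ are bounded, then $|e^{y_\omega(t_c-s)/\tau}|$ is bounded on the whole range. It tends to 1 on the width of the profile, because $\sqrt K/L^2\to0$. Distinct frequencies $\omega+\operatorname{Im}y_\omega/\tau$ are $c/\tau$-separated, so summation by parts makes their correlations tend to zero. The Lindeberg condition follows from subgaussianity. The martingale central limit theorem [16] gives the stated limits. For $Y_0$ alone, no upper bound on $\Theta$ is needed.

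*Step 5: the gradient.* After $t_c+4T/5$, we have $|v-Av|\le C\delta|\nabla v|+o(\varsigma/k_*)$. Lemma 3.2 over $k_*/20$ rounds gives
$$|\nabla v|\le O_P(\varsigma/\sqrt{k_*})+C\eta\sup|\nabla v|,$$
with the supremum over those rounds. Apply this twice and use $\eta^2=o(k_*^{-1/2})$. Finally, $|\nabla h|\le C\delta h$ and $\sqrt{k_*}\ge cL$. □

**3.4 Proving That the Choice Persists.** We first control the radius and then the phase.

**Lemma 3.5** (Radial relaxation)**.** *Fix $b\ge1$. Let $U$ be a positive function on sites, with $R_{t_1}e^{-\sqrt\Lambda}\le U\le R_{t_1}$ on $I_{t_1}$. The following hold after $t_1$, with extrema taken over parents.*

*(i) As long as $U_m(t)\le e^{b/k_*}f_t(\max U)$, we have $U^2\le R_t^2+C_b/k_*$.*

*(ii) As long as $U_m(t)\ge e^{-b/k_*}f_t(\min U)$, we have $U\ge1/N$. After $C_bk_*/\sqrt\Lambda$ rounds, also $U^2\ge R_t^2-C_b/k_*$.*

*Proof.* Proceed window by window. Let $\bar S$ be the value of $R_t^2$ at the start of a window. It changes by $O(1/K)$ per window, and it is always at least $2c'\delta$ for a constant $c'$.

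Let $S$ be a lower bound for $U^2$ on the previous window. Decrease it if necessary so that $D=\bar S-S\ge C_1/k_*$. For large $C_1$, (2) gives $e^{-2b/k_*}f_t(\sqrt S)^2\ge S(1+cD)$. Since $f_t$ is increasing, $S(1+cD)$ is a lower bound on the new window.

Thus $S$ reaches $c'\delta$ within $O(\sqrt\Lambda/\delta)$ windows and stays above it. At that point $D=O(\delta)$, and from then on
$$D_{\rm next}\le\max\{(1-c\delta)D+C/K,\ C_1/k_*\}.$$
As $1/K=\delta/k_*$, the gap is $O(1/k_*)$ after $O(\log\Lambda/\delta)$ more windows. This proves (ii).

For (i), an upper bound $\bar S+C_1/k_*$ decreases in the same way by at least $cC_1\delta/k_*=cC_1/K$. For large $C_1$, this exceeds the change in $\bar S$. □

**Lemma 3.6** (Locking)**.** *Let $k_0$ be a sufficiently large constant depending on $M$. Suppose $\Theta\asymp1$ and (4) holds. Suppose that, for a constant $C_0$ and some $\omega\in\Omega$ with $\rho(\omega)\le C_0/L$,*
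$$x=R_*\chi^\omega e^W,\qquad|W|\le C_0,\qquad|\nabla W|\le C_0/L$$
*in the $k_0$ rounds ending at $t_1$. Then $x=\bar Re^{i\varphi}\chi^\omega+o(1)$ on $I_N$ for some angle $\varphi$.*

*Proof.* Here $k_*\asymp L^2$, $\delta\asymp\Lambda/L^2$, and $K\asymp L^4/\Lambda$. Let $\Gamma(t)$ be the maximum of $|x_j(s-\ell_e)/x_m(s)-1|$ over all arcs and all times $s$ from the start of the $k_0$ rounds to $t$.

Fix a large $B$. Let $t_2$ be the first time with $\Gamma>B/L$, or $N$ if there is none. We work up to $t_2$. Constants $c,C$ may depend on $C_0$ but not on $B$. The terms $O_B(\cdot)$ and $o(\cdot)$ may depend on both.

*Step 1: the radius.* Any two parents of $(m,t)$ are joined through $(m,t-1)$ by at most four earlier arcs. Hence
$$|z|\ge(1-C\Gamma(t-1)^2)\,A_t|x|.\tag{11}$$
By induction, Lemma 3.5 applies to $U=|x|$, and the noise has relative size $O(N^{-3})$. By (2), $\log\gamma_t(|z|^2)$ is $O(\delta)$ until $L^2$ rounds after $t_1$. After the first $o(L^2)$ rounds,
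$$\log\gamma_t(|z|^2)=O_B(L^{-2}),\qquad\log|x|=\log R_t+O_B(1/\Lambda).\tag{12}$$
In particular, $\Gamma(t_2)=O_B(1/L)$.

*Step 2: saturation.* We show that $\Gamma\le C_1/L$ for the first $c_1L^2$ rounds, with $C_1,c_1$ independent of $B$. Define
$$\operatorname{dist}(z,z')^2=\frac{|z-z'|^2}{|z||z'|}=2\cosh\log|z/z'|-2\cos\arg(z/z').$$
By Lemma 3.1, $\log f_t$ is 1-Lipschitz in $\log R$. The denoiser therefore does not increase $\operatorname{dist}$.

Let $\Delta(t)$ be the maximum of $\operatorname{dist}(x_m(s),x_m(s-|d_i|))$ over $m$, $0\le i\le r$, and $t_1-k_0\tau/2\le s\le t$. Each $d_i$ is a difference of total lags of two closed walks from $m$ with boundedly many arcs. The two sites thus have a nearby common ancestor, and $\Delta(t_1)\le C/L$.

Let $x'$ be one of these time shifts of $x$, and write $x_e,x'_e$ for parent values. By (11),
$$\operatorname{dist}(A_tx,A_tx')\le(1+C\Gamma(t-1)^2)\sum_ep_e'\operatorname{dist}(x_e,x_e'),\qquad p_e'=\frac{p_e\sqrt{|x_e||x'_e|}}{\sqrt{A_t|x|\,A_t|x'|}}.$$
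The $p'_e$ sum to at most 1 by Cauchy–Schwarz. The loop weight stays bounded away from 1, and link parents lie in earlier rounds. The growth per round is therefore at most $1+C\Gamma(t-1)^2$. The shift of the schedule and the noise add $O(1/K)$ per round. After $k\le L^2$ rounds,
$$\Delta(t)\le\frac CL\exp\big(Ck\,\Gamma(t-1)^2\big).\tag{13}$$

Conversely, $\Delta$ controls $\Gamma$. Given $(m,t)$, put $s=t-o_m-Md_1$ and $X_j=x_j(s+o_j)$. These sites precede $t$. The parent of $(j,s+o_j)$ along $e=(j,j')$ is $(j',s+o_{j'}-d_e)$, whose value is $X_{j'}(1+O(\Delta))$. So (3) gives
$$|X-PX|\le C(\Delta+\delta)\max_j|X_j|.$$
By irreducibility, all ratios $X_j/X_{j'}$ are $1+O(\Delta+\delta)$. The site $(m,t)$ and each of its parents are at most $M+1$ shifts from one of these sites, through times at most $t$. Hence $\Gamma(t)\le C\Delta(t)+C/L$. Together with (13), this proves the claim by induction on $t$.

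*Step 3: the radial gradient.* Write $x=\chi^\omega e^{u+i\phi}$, extending $\phi=\operatorname{Im}W$ by the smallest increments along loops. In one step, the difference of $\phi$ along a link changes by two loop increments, so it cannot jump by $2\pi$. Thus $|\nabla u|+|\nabla\phi|=O_B(1/L)$. With $\vartheta_e$ as in Lemma 3.3, (3) reads
$$\log\sum_ep_e\,e^{\nabla_eu+i(\nabla_e\phi-\vartheta_e)}=-\log\gamma_t(|z|^2)+O(N^{-3}).\tag{14}$$
Freezing $a_t$ over $O(L^2)$ rounds changes the left side by only $O_B(\Lambda L^{-3})$.

Once (12) holds, the real part of (14) gives $u-Au=O_B(L^{-2})$, while $\operatorname{osc}u=O_B(1/\Lambda)$. Apply Lemma 3.2 with $k=L^2/\Lambda$. It gives $|\nabla u|=o(1/L)$ after the first $o(L^2)$ rounds.

*Step 4: the phase.* The imaginary part of (14) is
$$\sum_ep_e(\nabla_e\phi-\vartheta_e)=O_B(|\nabla u|/L+L^{-3}).$$
For frozen $a$, the equation with zero right side has a solution $\phi^a_m(t)=\mu t/\tau+\psi'_m$ with $|\mu|+|\psi'|\le C/L$. Indeed, summing over $m$ determines $\mu$, and irreducibility gives $\psi'$. The gradient and window oscillation of $\phi^a$ are at most $C/L$.

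On any stretch of $O(L^2)$ rounds, $\phi-\phi^a$ thus solves a frozen averaging equation. Its forcing is $o(L^{-2})$, except during the first $o(L^2)$ rounds after $t_1$, when it is $O_B(L^{-2})$. Over each stretch of $C_{\rm mix}L^2$ rounds,
$$\operatorname{osc}_{\rm end}\phi\le\tfrac12\operatorname{osc}_{\rm start}\phi+o(1),\tag{15}$$
and within a stretch the oscillation grows by at most $o(1)$. Hence $\operatorname{osc}\phi\le2C_0+o(1)$ up to $t_2$.

If Step 2 does not cover $t_2$, apply Lemma 3.2 over the last $c_1L^2$ rounds. It gives $|\nabla\phi(t_2)|\le C/L$. In either case, all ratios along arcs at time $t_2$ are within $C/L$ of 1. For $B$ larger than this constant, $\Gamma$ never exceeds $B/L$, so $t_2=N$.

The number of stretches tends to infinity, so (15) gives $\operatorname{osc}_N\phi=o(1)$. The radius is given by (12). □

**3.5 Bounding the Horizon.** We now combine seeding and locking.

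**Theorem 3.7** (Symmetry-breaking threshold for DMBD)**.** *Let Asms. 1–3 hold, with any lags and any $N=N(\tau)$. Recall that $\Theta\asymp N\log N/(\tau L^4)$.*

*(a) If $\Theta\to\infty$, then $x_m(N)=\bar Re^{i\varphi}+o_P(1)$ for all $m$, with a common random angle $\varphi$. In particular, $J(x(N))\to0$ in probability.*

*(b) If $\Theta$ stays in a compact subset of $(0,\infty)$, then with probability bounded away from zero,*
$$x_m(N)=\bar Re^{i(\varphi-\omega_*o_m)}+o(1)\quad\text{for all }m.$$
*On this event, $J(x(N))\ge c\|\omega_*\ell_{21}\|^2-o(1)$.*

*Proof.* (a) By (1) and Lemma 3.4, $x=R_*(Y_0+o_P(1))$ on $I_{t_1}$. Rotate so that $Y_0>0$, and fix a small $\epsilon>0$. With probability tending to one, $|\arg x|\le\epsilon$ on this window.

Averaging and denoising preserve convex sectors. While $|\arg x|\le2\epsilon$, the function $U=\operatorname{Re}x/\cos2\epsilon$ satisfies $|z|\le A_tU$. Since $\gamma_t$ is decreasing,
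$$U_m(t)\ge f_t(A_tU)-2|\xi|.$$
Lemma 3.5(ii) then keeps $U\ge1/N$. The noise therefore widens the sector by $O(N^{-3})$ per step, and induction gives $|\arg x|\le2\epsilon$ until time $N$.

Lemma 3.5, applied to $U$ and to $|x|$, yields $\operatorname{Re}x_m(N)\ge\bar R\cos2\epsilon-o(1)$ and $|x_m(N)|\le\bar R+o(1)$. Let $\epsilon\to0$.

(b) By (1), we can fix $C_2$ with $\mathbb E\sum_\omega|Y_\omega|\le C_2/2$. Since $k_*\operatorname{Re}y_{\omega_*}$ is bounded, $\mathbb P(|Y_{\omega_*}|\ge C_2+2)\ge p_0>0$ for large $\tau$. Choose $u$ so that $\sum_{\rho>u/L}|Y_\omega|\le1$, except with probability $p_0/4$.

The other frequencies $\omega\ne\omega_*$ are bounded in number. Their coefficients are asymptotically independent of $Y_{\omega_*}$, and their moduli sum to at most $C_2$ with probability at least $1/2$. So, with probability at least $p_0/4-o(1)$,
$$|Y_{\omega_*}|\ge1+\sum_{\omega\ne\omega_*}|Y_\omega|.$$

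On this event, apart from a set of vanishing probability, $x/(R_*\chi^{\omega_*})$ lies in a half-plane at distance $1/2$ from zero during the last $k_0$ rounds up to $t_1$. Let $W$ be its logarithm on that half-plane. By Lemma 3.4, the hypotheses of Lemma 3.6 hold for a large $C_0$, after discarding probability $p_0/8$. Finally, $o_1=0$ and $o_2=\ell_{21}$, which gives the cost bound. □

Define the *safe horizon* $N_\epsilon$ as the least $N_0$ such that $\mathbb P(J(x(N))>\epsilon)\le\epsilon$ for every $N\ge N_0$.

**Corollary 3.7.1** (Safe horizon)**.** *The following hold for large $\tau$, with constants that may depend on $\epsilon$ and $\epsilon'$.*

*(i) For all lags and every $\epsilon>0$, $N_\epsilon\le C\tau L^4/\log\tau\le C'\tau^5/\log\tau$.*

*(ii) If the graph is bipartite and all lags equal $\tau$, then $N_\epsilon\asymp\tau^5/\log\tau$ for each sufficiently small $\epsilon$.*

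*(iii) Given $\epsilon'>0$ and a sufficiently small $\epsilon$, all but a fraction $\epsilon'$ of the lag assignments satisfy*
$$N_\epsilon\asymp\frac{\tau^{1+4/r}}{\log\tau}.$$

*Proof.* Part (i) follows from Theorem 3.7(a), since that statement holds along every sequence. Whenever $\|\omega_*\ell_{21}\|\ge c$, Theorem 3.7(b) gives the matching lower bound. In (ii), $d_1,\dots,d_r$ are multiples of $2\tau$, so $L=\tau/\pi$ and $\|\omega_*\ell_{21}\|=\pi$.

For (iii), draw the lags independently and uniformly, and put $\varrho=u\tau^{-1/r}$. A nonzero frequency with $\rho(\omega)\le\varrho$ has the form $\omega=2\pi q/d_1$ with $1\le|q|\le\varrho\tau$. For all such $q$, we have $c/\tau\le|\omega|\le\pi\varrho$. A progression with step $\omega$ and $\tau+1$ terms therefore has at most $Cb\tau$ terms within $b$ of $2\pi\mathbb Z$, for any $b\ge\varrho$.

Given $\ell_{12}$ and the tree lags, $d_2,\dots,d_r$ are independent and uniform on intervals of $\tau+1$ integers. A union bound over $q$ gives
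$$\mathbb P(1/L\le\varrho)\le C\varrho\tau\cdot\varrho^{r-1}=Cu^r.$$
Taking $u$ small shows that $L\asymp\tau^{1/r}$ outside a fraction $\epsilon'/2$ of the assignments.

For each $q$ and each value of $d_1$, at most $Cb\tau$ values of $\ell_{21}$ have $\|\omega\ell_{21}\|\le b$. Hence
$$\mathbb P\big(1/L\le\varrho,\ \|\omega_*\ell_{21}\|\le b\big)\le Cu^rb.$$
Here take $u$ large enough that $1/L\le\varrho$ always holds, and then take $b$ small. □

A fully connected team has $r=(M-1)^2$. The exponents for $M=2,3,4,5$ are $5,\ 2,\ 13/9,\ 5/4$. A ring of four agents is bipartite and has $r=5$, which gives the example in Sec. 1.

**Corollary 3.7.2** (Two-agent limit law)**.** *Let $M=2$ and $\ell_{12}=\ell_{21}=\tau$, and suppose $N\Lambda/\tau^5\to\theta\in(0,\infty)$. With $a=a_{t_c}$ and independent standard complex Gaussians $Z_q$, put*
$$\alpha=\frac{\pi^2a}{2(1-a)^{3/2}}\sqrt{\frac\theta\nu},\qquad\mathcal Y(s)=\sum_{q\in\mathbb Z}Z_qe^{-\alpha q^2}e^{iqs}.$$
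*Let $\mathsf W$ be the winding number of $\mathcal Y$ around zero. Then, in law,*
$$x_2(N)/x_1(N)\to(-1)^{\mathsf W},\qquad J(x(N))\to2w\bar R^2\,1\{\mathsf W\text{ is odd}\}.$$
*The probability that $\mathsf W$ is odd is positive. It tends to $0$ as $\theta\to\infty$ and to $1/2$ as $\theta\to0$.*

*Proof.* The frequencies are $\omega=\pi q/\tau$, and the poles solve $(1-ae^{-\zeta})^2=(1-a)^2e^{-2\zeta\tau}$. Taking moduli, for fixed $q$,
$$-\operatorname{Re}y_\omega=\frac{a\omega^2}{2(1-a)^2}+O(\tau^{-3}).$$
Since $k_*^2\sim(1-a)K\Lambda/\nu$, we get $-k_*\operatorname{Re}y_\omega\to\alpha q^2$.

By Lemma 3.4, the loop $\sum_qY_{\pi q/\tau}e^{iqs}$ converges in law to $\mathcal Y$ in $C^1$. The iterates divided by $R_*$ sample this loop at $s=\pi(t-o_m)/\tau$, up to $o_P(1)$. Almost surely $\mathcal Y$ has no zero, by a grid argument using its smoothness and $\mathbb P(|\mathcal Y(s)|\le b)\le b^2$.

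A nonvanishing loop of winding number $q$ is $e^{iqs}$ times the exponential of a periodic function. Lemma 3.6 therefore applies with $\omega=\pi q/\tau$, outside an event whose probability is small for large $C_0$. Since $o_2=\tau$, the limit law follows.

The term $q=1$ dominates with positive probability. The term $q=0$ dominates with probability tending to one as $\alpha\to\infty$.

As $\alpha\to0$, compare $\mathcal Y$ with $e^{is}\mathcal Y$, whose winding number is $\mathsf W+1$. We have $\mathbb E\sup|\mathcal Y'|\le C/\alpha$, so a grid of spacing $\alpha^5$ shows that $\min|\mathcal Y|\ge\alpha^3$ with probability tending to one. Truncating either series to $|q|\le\alpha^{-3/5}$ thus preserves its winding number with probability tending to one.

The relative entropy between the two truncated coefficient vectors is $O(\sum_q\alpha^2(1+q^2))=O(\alpha^{1/5})$. By Pinsker's inequality, the total variation distance between $\mathsf W$ and $\mathsf W+1$ tends to zero. Each parity therefore has limiting probability $1/2$. □

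**3.6 Theory Limitations.** The results are asymptotic in $\tau$ for a fixed team. They use the rotational symmetry of Asm. 1, the geometric schedule, and the original step size. The exponent $\kappa\ge10$ is not optimized. Lags are constant in time, so delays redrawn during a run are not covered.

The lower bound proves failure at horizons comparable to the threshold, which determines $N_\epsilon$. It does not describe every much shorter run. It also concerns DMBD specifically: a designated leader could announce a route in $O(\tau)$ steps.

## 4 Conclusion

When DMBD must select one of a circle of minimizers, latency has a polynomial cost whose exponent depends on the cycles of the network. The safe horizon is of order $\tau^{1+4/r}/\log\tau$ for most constant delays and $\tau^5/\log\tau$ in the worst case. The outcome is decided in a vanishing fraction of the schedule near the critical noise level. A rotating disagreement formed there persists through all later messages.
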